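# FINITE-SAMPLE OPTIMALITY GAP BOUNDS FOR MULTISTAGE STOCHASTIC OPTIMIZATION FROM FEW REPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multisample single replication procedure (MSRP) of Yan and Lam gives an asymptotic confidence bound on the optimality gap of a policy when the stages are independent. For bounded costs of known scale, we construct a bound with coverage at least $1-\alpha$ in finite samples, for any horizon, any policy class and arbitrarily unbalanced data. It solves $\lfloor\log_2(1/\alpha)\rfloor+2$ sample problems, each on a subsample. On compact parametric problems with Lipschitz costs and quadratic growth, it differs from the MSRP bound by $O_{\mathbb P}(n^{-2/3})$, where $n$ is the smallest stage sample size. Conversely, a procedure with these two properties that finds policies only through a solver needs at least $\log_2(1/\alpha)$ solves. At 95% confidence, six solves thus suffice and five are necessary. We also show that the original guarantee for MSRP can fail on degenerate problems.

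## 1 INTRODUCTION

In multistage stochastic optimization, an agent chooses a policy that responds to randomness revealed over time. When the distributions are known only through data, the agent needs an upper confidence bound on the amount by which the expected cost of a candidate policy exceeds the optimum. This amount is the optimality gap.

For one or two stages, the standard methods are batching (Mak, Morton, and Wood 1999), the single replication procedure (Bayraksan and Morton 2006) and bagging (Lam and Qian 2018). Their guarantees are asymptotic, and the last two works report marked undercoverage of single replication. Guigues, Juditsky, and Nemirovski (2017) give finite-sample bounds for convex problems, with widths governed by prior constants. For many independent stages, Yan and Lam (2024) introduce the multisample average approximation (MSAA) and MSRP. Their main result, Theorem 7, asserts asymptotic coverage. It assumes a fixed horizon, proportional sample sizes, a compact policy class, continuous costs and an Orlicz condition on an envelope.

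Our goal is finite-sample coverage that keeps the two attractions of MSRP: its small width and its small number of optimization problems. We propose the *multisample few replication procedure* (MFRP) and prove the following under stagewise independence.

- **Coverage.** For bounded costs of known scale, MFRP has coverage at least $1-\alpha$ as soon as every stage has more observations than there are solves. It needs no compactness, continuity, nondegeneracy or balance of sample sizes, and its numerical constants do not depend on the horizon (Theorem 6). A truncated version has this coverage for all large samples under the envelope condition of Yan and Lam alone, when there are at least two stages (Corollary 7).
- **Width.** On compact parametric problems with Lipschitz costs and quadratic growth, MFRP agrees with MSRP up to $O_{\mathbb P}(n^{-2/3})$. Each solve uses only about $n^{2/3}$ observations per stage (Theorem 8).
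- **Number of solves.** Among procedures that find policies only through a solver and have these two properties, MFRP is within one solve of the minimum, or within two if $1/\alpha$ is a power of two (Theorem 9).

Some change to MSRP is necessary. Example 3 satisfies every hypothesis of Yan and Lam's Theorem 7, yet the limiting coverage is below 79% at the nominal level 95%.

Our main tool is an inequality for multisample U-statistics with the exact normal quantile (Theorem 5). For a single bounded mean, finite-sample intervals of asymptotically normal width are known (Romano and Wolf 2000; Austern and Mackey 2022; Ming et al. 2026). For nonlinear statistics, Maurer and Pontil (2018) prove empirical Bernstein bounds, which have a larger leading constant and a remainder that grows with the order of the kernel. Chen and Shao (2007) prove Berry–Esseen bounds for nondegenerate multisample U-statistics. One step of MFRP, taking a maximum over logarithmically many batches, comes from the HulC method of Kuchibhotla, Balakrishnan, and Wasserman (2024). Used alone, that step does not give normal width. We apply it only to a residual gap, in a way that costs no confidence.

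Section 2 describes the problem, and Section 3 collects background results. Section 4 proves the quantile inequality. Section 5 presents MFRP, its guarantees and the lower bound.

## 2 MULTISTAGE STOCHASTIC OPTIMIZATION

Let $\xi^{(1)},\ldots,\xi^{(c)}$ be independent, where $\xi^{(k)}$ has unknown distribution $F_k$ on a Borel subset $\mathcal X_k$ of a Euclidean space. Write $F=\prod_kF_k$ and $Qf=\int f\,dQ$. A policy $\theta$ in an arbitrary set $\Theta$ has total cost $h(\theta)=h(\theta;\xi^{(1)},\ldots,\xi^{(c)})$. Put
$$\mu(\theta)=Fh(\theta),\qquad \mu^*=\inf_{\theta\in\Theta}\mu(\theta),\qquad G(\theta)=\mu(\theta)-\mu^*.$$
We assume that $\mu^*$ is finite and that sample optimal values and selected solutions are measurable. The candidate $\hat\theta$ is fixed.

We observe independent samples $\{\xi_i^{(k)}\}_{i=1}^{N_k}$, i.i.d. from $F_k$, with empirical distributions $\hat F_k$. Let $\hat F=\prod_k\hat F_k$ and $n=\min_kN_k$. MSAA minimizes the multisample U-statistic $\hat Fh(\theta)$ over $\Theta$.

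For a product distribution $Q$, let $Q_{-k}f$ be the function of $x_k$ obtained by integrating out the other coordinates. Define
$$\sigma[f]^2=\sum_{k=1}^c\frac{\operatorname{Var}_{F_k}(F_{-k}f)}{N_k},\qquad \hat\sigma[f]^2=\sum_{k=1}^c\frac{\operatorname{Var}_{\hat F_k}(\hat F_{-k}f)}{N_k}.$$
Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. With $z=\bar\Phi^{-1}(\alpha)$ and an MSAA solution $\theta^*_{\mathbf N}$, MSRP returns
$$U_{\rm MSRP}=\hat Ff+z\hat\sigma[f],\qquad f=h(\hat\theta)-h(\theta^*_{\mathbf N}).$$

**Definition 1** (Scale) A bounded measurable $f$ has *scale at most $B$* if $\operatorname{Var}_Q(f)\le B^2/4$ for every product distribution $Q$ on $\prod_k\mathcal X_k$.

This holds if the values of $f$ lie in an interval of length $B$. By the Efron–Stein inequality, it also holds if changing coordinate $k$ changes $f$ by at most $b_k$, where $\sum_kb_k^2\le B^2$. Conversely, two-point distributions show that a function of scale at most $B$ changes by at most $B$ when one coordinate changes.

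**Assumption 1** Each $h(\theta)$ is bounded and measurable. A number $B>0$ is known such that every difference $h(\theta)-h(\theta')$ has scale at most $B$.

**Example 1** (Inventory Management) With bounded demands and thresholds, $(s,S)$-policies satisfy Assumption 1. Their pathwise costs jump as the reorder point varies, so they generally violate the continuity assumption made for MSRP.

**Example 2** (Stable Control) Suppose that, under every policy, each transition is a contraction in the state with factor $\gamma<1$, and changing the current noise moves the next state by at most one. If $h$ is a sum of 1-Lipschitz functions of the successive states, we may take $B=2\sqrt c/(1-\gamma)$, even when the range of the cost is of order $c$.

**Example 3** (Undercoverage of MSRP) Let $\Theta=\{0,1\}$, $\hat\theta=0$, $h(1;x)=0$ and $h(0;x)=1+\sum_{k<l}x_kx_l$. Let each $F_k$ be uniform on $\{-1,1\}$ and each $N_k=n$. The hypotheses of Yan and Lam (2024), Theorem 7, hold, and $G(\hat\theta)=1$. With probability tending to one, $\theta^*_{\mathbf N}=1$. In terms of the sample means $\bar x_k$, we then have
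$$U_{\rm MSRP}-1=\sum_{k<l}\bar x_k\bar x_l+z\Big\{\frac1n\sum_k(1-\bar x_k^2)\Big(\sum_{l\ne k}\bar x_l\Big)^2\Big\}^{1/2}.$$
Apply the central limit theorem and split the Gaussian limit into its components along and orthogonal to $(1,\ldots,1)$. This gives
$$n(U_{\rm MSRP}-1)\xrightarrow{d}\tfrac12\{(c-1)W^2-V\}+z\sqrt{(c-1)^2W^2+V},$$
where $W\sim\mathcal N(0,1)$ and $V\sim\chi^2_{c-1}$ are independent. The limit has no atom at zero. Divided by $c-1$, it converges as $c\to\infty$ to $(W^2-1)/2+z|W|$. Hence
$$\lim_{c\to\infty}\lim_{n\to\infty}\mathbb P\big(G(\hat\theta)\le U_{\rm MSRP}\big)=2\bar\Phi\big(\sqrt{1+z^2}-z\big).$$
For $\alpha=0.05$ this is about $0.779$, so the stated guarantee fails for every large fixed $c$. The cause is that $\sigma[f]=0$ forces $f$ to be almost surely constant only when $c=1$.

## 3 BACKGROUND ON MULTISAMPLE U-STATISTICS

### 3.1 Decomposition and Averaging

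Under a product distribution $Q$, write $f=\sum_{A\subset\{1,\ldots,c\}}f_A$ for the orthogonal decomposition of Hoeffding (1948). The term $f_A$ depends on the coordinates in $A$ and has mean zero in each of them. In particular, $f_k:=f_{\{k\}}=Q_{-k}f-Qf$, and $\sum_{A\ne\emptyset}Qf_A^2=\operatorname{Var}_Q(f)$.

**Definition 2** (Sample from a Product Distribution) We call $\hat Q=\prod_k\hat Q_k$ a *$j$-sample from $Q$* if the $\hat Q_k$ are independent and each is the empirical distribution of a fixed number, at least $j$, of draws from $Q_k$. The draws are i.i.d. or, if $Q_k$ is itself empirical, may be made without replacement.

In either case, $\operatorname{Cov}(\hat Q_kg,\hat Q_kg')=\kappa_k\operatorname{Cov}_{Q_k}(g,g')$ for a constant $0\le\kappa_k\le1/j$. Expanding $f$ in a product orthonormal basis gives
$$\mathbb E\hat Qf=Qf,\qquad \operatorname{Var}(\hat Qf)\le\sum_{A\ne\emptyset}j^{-|A|}Qf_A^2.\tag{1}$$

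Let $\mathcal G$ be the $\sigma$-field generated by $\hat F_1,\ldots,\hat F_c$. Given $\mathcal G$, any fixed subsets of the stage samples form a sample without replacement from $\hat F$. In particular, with the i.i.d. paths $\xi_i=(\xi_i^{(1)},\ldots,\xi_i^{(c)})$, we have the representation of Hoeffding (1963):
$$\hat Ff=\mathbb E\Big[\frac1n\sum_{i=1}^nf(\xi_i)\,\Big|\,\mathcal G\Big].\tag{2}$$

### 3.2 Sums of Independent Variables

**Theorem 1** (Classical Inequalities) Let $L$ be a sum of independent centered variables bounded by $\delta$ in absolute value, with $\operatorname{Var}L=\sigma^2>0$.

(a) (Bernstein) $\mathbb P(L>\sigma\sqrt{2t}+\delta t/3)\le e^{-t}$ for $t>0$.

(b) (Berry–Esseen; Shevtsova 2010) The distribution functions of $L$ and $\mathcal N(0,\sigma^2)$ differ by at most $0.56\delta/\sigma$. Hence the two expectations of a function of total variation at most 2 differ by at most $1.12\delta/\sigma$.

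(c) (Pinelis and Sakhanenko 1986) For independent centered $Y_i$ in a separable Hilbert space and $\lambda\ge0$,
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_iY_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{\lambda\|Y_i\|}-\lambda\|Y_i\|\big).$$

The next lemma is a quantile inequality of the type used by Komlós, Major, and Tusnády (1975). We prove it by Cramér's tilting method to obtain an explicit constant.

**Lemma 2** (Quantiles of a Sum) Let $L$ be a sum of independent centered variables, each with values in an interval of length $\delta$, and let $\sigma^2=\operatorname{Var}L$. For every $w\in\mathbb R$,
$$\mathbb P\big(L>w\sigma+12(1+w^2)\delta\big)\le\bar\Phi(w).$$

*Proof.* The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Put $a=\sqrt{1+w^2}$.

First suppose $a\delta\ge1/8$. If $w\le0$, the threshold is at least $w+1.5a\ge1$, and Cantelli's inequality gives probability at most $1/2$. If $w>0$, put $t=(w+1.2)^2/2$. For standard normal $Z$, Jensen's inequality gives
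$$\bar\Phi(w)=\tfrac12e^{-w^2/2}\,\mathbb Ee^{-w|Z|}\ge\tfrac12e^{-w^2/2-0.8w}\ge e^{-t}.$$
Theorem 1(a) now applies, since $1.2+\delta t/3\le12a^2\delta$.

Next suppose $a\delta<1/8$. The function $K(\lambda)=\log\mathbb Ee^{\lambda L}$ satisfies $K''(0)=1$ and $|K'''|\le\delta K''$. For $0<\lambda\le1/(4\delta)$, define positive numbers $x,v,u$ by
$$x=K'(\lambda),\qquad v^2=K''(\lambda),\qquad \frac{u^2}2=\lambda x-K(\lambda)=\int_0^\lambda sK''(s)\,ds.$$
Then $v$, $u/\lambda$ and $\lambda v/u$ lie in $[e^{-\lambda\delta/2},e^{\lambda\delta/2}]$, and $x/\lambda$ lies in $[e^{-\lambda\delta},e^{\lambda\delta}]$. Consequently $|x-u|\le2.1u^2\delta$, and $u$ takes every value in $(0,0.22/\delta]$ as $\lambda$ varies.

Let $M(t)=e^{t^2/2}\bar\Phi(t)=\int_0^\infty e^{-ts}\varphi(s)\,ds$. Under the law tilted by $e^{\lambda L}$, the summands remain independent, and
$$e^{u^2/2}\,\mathbb P(L>x)=\mathbb E_\lambda\big[e^{-\lambda(L-x)}\mathbb 1\{L>x\}\big].$$
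By Theorem 1(b), the right side is within $1.12\delta/v$ of $M(\lambda v)$. Since $|M'(t)|\le0.4/t^2$, we also have $|M(\lambda v)-M(u)|\le0.22\delta/v$. Therefore $|\mathbb P(L>x)-\bar\Phi(u)|\le4\delta\varphi(u)$. We use the upper estimate for $L$, the lower estimate for $-L$, and Theorem 1(b) at $u=0$ to get
$$\mathbb P(L>u+2.1u^2\delta)\le\bar\Phi(u)+4\delta\varphi(u)\qquad\text{for }|u|\le0.22/\delta.$$

Take $u=w+6\delta$, which lies in this range. Then
$$\bar\Phi(w)-\bar\Phi(u)=\int_0^{6\delta}\varphi(u-s)\,ds\ge\varphi(u)\int_0^{6\delta}e^{-s/(8\delta)}ds\ge4\delta\varphi(u).$$
Finally, $u+2.1u^2\delta\le w+6\delta+2.1(|w|+3/4)^2\delta\le w+12a^2\delta$. □

## 4 LINEARIZATION, VARIANCE ESTIMATION AND QUANTILES OF MSAA

We bound the nonlinear part of $\hat Ff$ (Section 4.1) and the error of the variance estimator (Section 4.2). We then combine these bounds with Lemma 2 without enlarging the normal quantile (Section 4.3).

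### 4.1 Linearization

**Lemma 3** (Linearization Error) Let $f$ have scale at most 1, and let $f_k=F_{-k}f-Ff$. Then $\Delta=\hat Ff-Ff-\sum_k\hat F_kf_k$ satisfies $\mathbb Ee^{n\Delta/4}\le\sqrt2$.

*Proof.* Write $f-Ff=\sum_kd_k(x_1,\ldots,x_k)$ for the martingale decomposition under $F$, and note that $|d_k|,|f_k|\le1$. In the Hilbert space $\bigoplus_kL^2(F_k)$, define
$$\Gamma(x)=\big(d_k(x_1,\ldots,x_{k-1},\cdot)\big)_{k=1}^c,\qquad \Psi=\Gamma-F\Gamma=\Gamma-(f_k)_{k=1}^c.$$
Write $\hat F\Psi=(\psi_k)_k$, so that $\Delta=\sum_k\hat F_k\psi_k$. The function $\psi_k$ is determined by the samples of the stages before $k$. It satisfies $F_k\psi_k=0$ and $|\psi_k|\le2$.

Since $e^s\le1+s+3s^2/4$ for $s\le1$, the conditional expectation of $\exp(n\hat F_k\psi_k/2)$ given those samples is at most $\exp(3nF_k\psi_k^2/16)$. Thus $\mathbb E\exp(n\Delta/2-3n\|\hat F\Psi\|^2/16)\le1$. The Cauchy–Schwarz inequality, (2) and Jensen's inequality yield
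$$\big(\mathbb Ee^{n\Delta/4}\big)^2\le\mathbb E\exp\Big(\frac{3n}{16}\|\hat F\Psi\|^2\Big)\le\mathbb E\exp\Big(\frac3{16n}\Big\|\sum_{i=1}^n\Psi(\xi_i)\Big\|^2\Big).\tag{3}$$

We bound the moments of $\Psi$ by the energy argument of Garsia (1973). For one path $\xi$, we have $\|\Gamma(\xi)\|^2=\sum_ka_k$ with $a_k=\mathbb E[d_k^2\mid\xi^{(1)},\ldots,\xi^{(k-1)}]$. Fixing initial coordinates leaves a product distribution, so
$$\mathbb E\Big[\sum_{l\ge k}a_l\,\Big|\,\xi^{(1)},\ldots,\xi^{(k-1)}\Big]=\operatorname{Var}\big(f\mid\xi^{(1)},\ldots,\xi^{(k-1)}\big)\le\tfrac14.$$
Use $(\sum_ka_k)^j\le j!\sum_{k_1\le\cdots\le k_j}a_{k_1}\cdots a_{k_j}$ and repeatedly sum out the last index. This gives $\mathbb E\|\Gamma\|^{2j}\le j!\,4^{-j}$, and hence $\mathbb E\|\Psi\|^{2j}\le j!$. Since $e^s-s\le2\cosh s-1$,
$$\mathbb E\big(e^{\lambda\|\Psi\|}-\lambda\|\Psi\|\big)\le1+2\sum_{j\ge1}\frac{\lambda^{2j}j!}{(2j)!}\le e^{\lambda^2}.$$
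Let $Z$ be an independent standard normal variable. The right side of (3) equals $\mathbb E\cosh\big(|Z|\sqrt{3/(8n)}\,\|\sum_i\Psi(\xi_i)\|\big)$. By Theorem 1(c), it is at most $\mathbb Ee^{3Z^2/8}=2$. □

### 4.2 Variance Estimation

Fix $f$ of scale at most 1 and weights $\omega_k\in[0,1]$. For a product distribution $Q$, put
$$S(Q)=\Big\{\sum_k\omega_k\operatorname{Var}_{Q_k}(Q_{-k}f)\Big\}^{1/2}\in[0,1/2].$$

**Lemma 4** (Error of the Variance Estimator)

(a) Every $j$-sample $\hat Q$ from $Q$ satisfies $\mathbb E(S(\hat Q)-S(Q))^2\le3/j$.

(b) For $y>0$, $\mathbb P(|S(\hat F)-S(F)|>y)\le2e^{-ny^2/96}$.

*Proof.* (a) The claim is trivial for $j=1$, so let $j\ge2$. Decompose $f$ under $Q$. Up to an additive constant, $\hat Q_{-k}f$ equals $f_k+e_k$, where $e_k=\sum_{A\ni k,\,|A|\ge2}\hat Q_{-k}f_A$. Put $T=(\sum_k\omega_k\hat Q_kf_k^2)^{1/2}$. The triangle inequality gives
$$(S(\hat Q)-T)^2\le\sum_k\omega_k\hat Q_k\big(e_k-\hat Q_ke_k-\hat Q_kf_k\big)^2\le\sum_k\big\{\hat Q_ke_k^2+(\hat Q_kf_k)^2\big\}.$$
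The function $e_k$ is independent of $\hat Q_k$. By (1), the expectation of the right side is at most
$$\sum_{|A|\ge2}|A|\,j^{1-|A|}Qf_A^2+\frac1j\sum_kQf_k^2\le\frac2j\operatorname{Var}_Q(f)\le\frac1{2j}.$$
Also $\mathbb ET^2=S(Q)^2$, and $\operatorname{Var}(T^2)\le S(Q)^2/j$ because $|f_k|\le1$. Hence $\mathbb E(T-S(Q))^2\le1/j$. The claim follows from $(1+2^{-1/2})^2<3$.

(b) We amplify (a) by a blocking argument, as in the median-of-means method. We may assume $y<1/2$. Put $j=\lceil48/y^2\rceil\le49/y^2$ and $t=\lfloor n/j\rfloor$. By (a), passing from any $Q$ to a $j$-sample changes $S$ by more than $y/2$ with probability at most $1/4$.

Form $t$ disjoint blocks with $j$ observations per stage. Let $J$ count the blocks whose value of $S$ differs from $S(F)$ by more than $y/2$. By independence, $\mathbb E9^J\le3^t$. Given $\mathcal G$, each block is a $j$-sample from $\hat F$. Therefore $\mathbb E[J\mid\mathcal G]\ge3t/4$ on the event $|S(\hat F)-S(F)|>y$. By the inequalities of Markov and Jensen, this event has probability at most
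$$9^{-3t/4}\,3^t=3^{-t/2}\le\sqrt3\cdot3^{-ny^2/98}\le2e^{-ny^2/96}.\qquad\square$$

### 4.3 A Multisample Quantile Inequality

**Theorem 5** (Multisample Quantile Inequality) Let $f$ have scale at most $B$, and write $\sigma=\sigma[f]$ and $\hat\sigma=\hat\sigma[f]$. For every horizon, all sample sizes and all $w,z\in\mathbb R$,
$$\mathbb P\Big(\hat Ff-Ff>w\sigma+z(\hat\sigma-\sigma)+\frac{80B(1+\max\{w^2,z^2\})}n\Big)\le\bar\Phi(w).$$

The choice $w=z$ gives a fully empirical bound, and Section 5 also needs $w\ne z$. In the proof, we replace the nonlinear terms by their versions computed from half of the data. The other half then smooths the linear term.

*Proof.* Rescale to $B=1$. Put $\delta=1/n$, $\rho=12\delta$ and $\omega_k=n/N_k$, so that $\sigma=S(F)/\sqrt n$ and $\hat\sigma=S(\hat F)/\sqrt n$. In the notation of Lemma 3, let
$$L=\sum_k\hat F_kf_k,\qquad R=\Delta+z(\sigma-\hat\sigma).$$
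We must bound the upper tail of $L+R$. The sum $L$ is $\mathcal G$-measurable, has variance $\sigma^2$, and satisfies the hypothesis of Lemma 2.

*Step 1: passing to a half sample.* Compute $\hat F'$ and $\Delta'$ from the first $\lceil N_k/2\rceil$ observations of each stage. With the same weights $\omega_k$, put
$$R'=\Delta'+z\{S(F)-S(\hat F')\}/\sqrt n.$$
We have $\mathbb E[\Delta'\mid\mathcal G]=\Delta$. Lemma 4(a), applied given $\mathcal G$, therefore yields
$$R\le\mathbb E[R'\mid\mathcal G]+3|z|\delta.\tag{4}$$

Let $Y=|S(\hat F')-S(F)|$. Lemma 3 and Jensen's inequality give $\mathbb Ee^{n\Delta'/8}\le\sqrt2$. Integrating the tail in Lemma 4(b) gives $\mathbb Ee^{nY^2/384}\le2\sqrt2$. Since $|z|Y/\sqrt n\le Y^2/96+24z^2\delta$,
$$\frac{R'-24z^2\delta}\rho\le\frac23\cdot\frac{n\Delta'}8+\frac13\cdot\frac{nY^2}{384}.$$
Put $\kappa=24z^2\delta+\rho$. Convexity of the exponential gives
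$$\mathbb Ee^{(R'-\kappa)/\rho}\le\frac{4\sqrt2}{3e}<1.\tag{5}$$

*Step 2: smoothing.* Put $\eta=\min\{1,\rho/\sigma\}$, with $\eta=1$ if $\sigma=0$. We claim that, for every $x$,
$$\mathbb E\big[e^{(L-x)/\rho}\mathbb 1\{L\le x\}\,\big|\,\text{first halves}\big]\le\eta.\tag{6}$$
This is immediate if $\sigma\le\rho$. Otherwise $n\ge2$, because $\sigma\le1/(2\sqrt n)$. The second halves then contribute variance at least $\sigma^2/3$ to $L$. As a function of $L$, the integrand has Lebesgue integral $\rho$ and total variation 2. Theorem 1(b) bounds (6) by $\sqrt3(0.4\rho+1.12\delta)/\sigma\le\rho/\sigma$.

By (4), conditional Jensen, (6) and (5), for all $x$ and $s$,
$$\begin{aligned}\mathbb P\big(L\le x,\ L+R>x+s+\kappa+3|z|\delta\big)&\le e^{-s/\rho}\,\mathbb E\big[e^{(R'-\kappa)/\rho}e^{(L-x)/\rho}\mathbb 1\{L\le x\}\big]\\&\le\eta e^{-s/\rho}.\end{aligned}\tag{7}$$

*Step 3: choosing the thresholds.* Take $x=(w+\eta)\sigma+12\{1+(w+\eta)^2\}\delta$ and $s=\rho(w^2+2)$. Lemma 2 gives
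$$\mathbb P(L>x)\le\bar\Phi(w+\eta)\le\bar\Phi(w)-\eta\varphi(|w|+1)\le\bar\Phi(w)-\eta e^{-s/\rho}.$$
Adding (7) shows that $L+R$ exceeds $x+s+\kappa+3|z|\delta$ with probability at most $\bar\Phi(w)$. With $y=\max\{|w|,|z|\}$, this threshold is at most
$$w\sigma+(72+27y+48y^2)\delta\le w\sigma+80(1+y^2)\delta.\qquad\square$$

## 5 MULTISAMPLE FEW REPLICATION PROCEDURE

Theorem 5 concerns a fixed kernel, whereas the optimality gap involves an unknown optimal policy. We therefore compute a pilot policy $\theta_0$ and write
$$G(\hat\theta)=F\big[h(\hat\theta)-h(\theta_0)\big]+G(\theta_0).$$
Most of the data are used to estimate the first term. A few small MSAA problems bound the second.

Dividing $\alpha$ between the two terms would increase the leading width. Instead, we multiply the bound on the second term by a constant larger than one. The surplus when that bound holds compensates for the occasions when it fails.

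For $\alpha\in(0,1/2)$, put
$$r=\lfloor\log_2(1/\alpha)\rfloor+1,\qquad p=2^{-r}<\alpha,\qquad z=\bar\Phi^{-1}(\alpha),\qquad z_1=\bar\Phi^{-1}(\alpha-p).$$

---
**Algorithm 1** Multisample Few Replication Procedure

**Input:** $\alpha$, the candidate $\hat\theta$, the scale $B$, and an integer $m\ge1$ with $n'=n-(r+1)m\ge1$.

1. Set aside disjoint blocks $0,1,\ldots,r$, each with $m$ observations per stage. Let $\hat F^0,\ldots,\hat F^r$ be their empirical product distributions. Define $\hat F^e$, $\hat\sigma^e$ and $\sigma^e$ using the remaining observations and their sample sizes.
2. Solve MSAA on block 0 to obtain $\theta_0$. Put $f=h(\hat\theta)-h(\theta_0)$.
3. Solve MSAA on blocks $1,\ldots,r$ and compute
$$D=\max_{1\le j\le r}\Big\{\hat F^jh(\theta_0)-\inf_{\theta\in\Theta}\hat F^jh(\theta)\Big\}+\frac{80B}m.$$
4. **Return**
$$U=\hat F^ef+z\hat\sigma^e[f]+(1+z_1-z)D+\frac{80B(2+z_1^2)}{n'}.$$
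---

For $\alpha=0.05$ there are six solves, and the multiplier of $D$ is about $1.44$. The constant 80 has not been optimized and makes the bound conservative at moderate sample sizes.

### 5.1 Coverage

**Theorem 6** (Finite-Sample Coverage) Under Assumption 1, for every horizon, every policy class, all distributions $F_1,\ldots,F_c$ and all sample sizes with $n>(r+1)m$,
$$\mathbb P\big(G(\hat\theta)\le U\big)\ge1-\alpha.$$
This remains true if $\theta_0$ is any policy computed from block 0, and if the infima in Step 3 are replaced by lower bounds.

*Proof.* Using lower bounds only increases $U$, so we consider exact infima. Condition on block 0 throughout, and put $G_0=G(\theta_0)\ge0$ and $\sigma=\sigma^e[f]$.

Fix $\theta\in\Theta$. Theorem 5, with both quantile parameters zero and kernel $h(\theta)-h(\theta_0)$, gives
$$\mathbb P\Big(\hat F^j[h(\theta_0)-h(\theta)]+\frac{80B}m<\mu(\theta_0)-\mu(\theta)\Big)\le\frac12.$$
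The blocks are independent, so $\mathbb P(D<\mu(\theta_0)-\mu(\theta))\le p$. Letting $\mu(\theta)$ decrease to $\mu^*$ gives
$$\mathbb P(D<G_0)\le p.\tag{8}$$

Now put $T=Ff-\hat F^ef-z\hat\sigma^e[f]-80B(2+z_1^2)/n'$, which is independent of $D$. Theorem 5 for $-f$ gives
$$\mathbb P\big(T>(w-z)\sigma\big)\le\bar\Phi(w)\qquad\text{for }z-1\le w\le z_1.\tag{9}$$

Coverage fails exactly when $T>(1+z_1-z)D-G_0$. Since $D\ge0$, this threshold is always at least $-G_0$. It is at least $(z_1-z)G_0$ when $D\ge G_0$. By independence and (8),
$$\mathbb P\big(U<G(\hat\theta)\big)\le p\,\mathbb P(T>-G_0)+(1-p)\,\mathbb P\big(T>(z_1-z)G_0\big).\tag{10}$$

If $G_0\ge\sigma$, then (9) with $w=z_1$ bounds (10) by $p+\bar\Phi(z_1)=\alpha$.

Otherwise $G_0=u\sigma$ with $0\le u<1$. We have $\bar\Phi(z-u)\le\alpha+0.4u$. Convexity of $\bar\Phi$ on $[0,\infty)$ gives $\bar\Phi(z+u(z_1-z))\le\alpha-pu$. By (9), the right side of (10) is therefore at most
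$$p(\alpha+0.4u)+(1-p)(\alpha-pu)=\alpha-pu(0.6-p)\le\alpha.\qquad\square$$

**Corollary 7** (Unbounded Costs) In place of Assumption 1, suppose the costs are measurable and $|h(\theta)|\le H$ for all $\theta$, where $\mathbb E[H^2\log^+H]<\infty$. Put $b=\sqrt{m/\log m}$, and run Algorithm 1 with costs truncated to $[-b,b]$ and $B=4b$. There is an $m_0$, depending only on the law of $H$, such that
$$\mathbb P\big(G(\hat\theta)\le U+b/m\big)\ge1-\alpha\qquad\text{whenever }m\ge m_0\text{ and }n>(r+1)m.$$

*Proof.* For $b>1$, truncation changes the gap by at most
$$2\,\mathbb E(H-b)^+\le\frac{2\,\mathbb E[H^2\log H;\,H>b]}{b\log b}=o(b/m).$$
Apply Theorem 6 to the truncated problem. □

For $c\ge2$, the Orlicz condition of Yan and Lam (2024) implies this moment condition. With $m=\lfloor n/\sqrt{\log n}\rfloor$, all the deterministic corrections in Corollary 7 are $o(n^{-1/2})$.

### 5.2 Comparison with MSRP

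The following assumption is used only to study the width.

**Assumption 2** The set $\Theta$ is a compact subset of a Euclidean space. There are $\ell,\gamma>0$ and $\theta^*\in\Theta$ such that, for all $\theta,\theta',x$,
$$|h(\theta;x)-h(\theta';x)|\le\ell\|\theta-\theta'\|,\qquad \mu(\theta)-\mu(\theta^*)\ge\gamma\|\theta-\theta^*\|^2.$$

It includes every finite class with bounded costs and a unique optimum.

**Theorem 8** (First-Order Agreement) Fix $\alpha$ and a problem satisfying Assumptions 1 and 2, and use exact solves. If $m\to\infty$ and $m/n\to0$, with no restriction on the ratios of the $N_k$, then
$$U-U_{\rm MSRP}=O_{\mathbb P}\big(m^{-1}+\sqrt m/n\big).$$
In particular, $m=\lceil n^{2/3}\rceil$ gives $O_{\mathbb P}(n^{-2/3})$.

*Proof.* Let $\tilde F$ be an i.i.d. $j$-sample from $F$, and put $Z(\theta)=(\tilde F-F)[h(\theta)-h(\theta^*)]$. The maximal inequality for Lipschitz parametric classes (van der Vaart 1998, proof of Corollary 5.53) states, for an ordinary sample of $j$ paths, that
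$$\mathbb E\sup_{\|\theta-\theta^*\|\le s}|Z(\theta)|\le Cs/\sqrt j,$$
where $C$ depends only on $\ell$ and the dimension. By (2) and Jensen's inequality, it also holds for $\tilde F$.

Apply Markov's inequality on the shells with outer radii $2^iK/\sqrt j$, $i\ge1$. With probability at least $1-8C/(\gamma K)$, we have $|Z(\theta)|\le G(\theta)/2$ whenever $\|\theta-\theta^*\|>K/\sqrt j$. On the remaining ball, the expected supremum is at most $CK/j$. Hence
$$W:=\sup_\theta\{|Z(\theta)|-G(\theta)/2\}=O_{\mathbb P}(1/j),$$
and for every $\theta$,
$$\tfrac12G(\theta)-W\le\tilde F[h(\theta)-h(\theta^*)]\le\tfrac32G(\theta)+W.\tag{11}$$

Applying (11) to block 0 and to the full sample gives $G(\theta_0)=O_{\mathbb P}(1/m)$ and $G(\theta^*_{\mathbf N})=O_{\mathbb P}(1/n)$. Applying it to the other blocks gives $D=O_{\mathbb P}(1/m)$. It also shows that replacing $\theta_0$ and $\theta^*_{\mathbf N}$ by $\theta^*$ changes the sample averages in $U$ and $U_{\rm MSRP}$ by $O_{\mathbb P}(1/m)$.

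The map $\hat\sigma[\cdot]$ is a seminorm bounded by $\|\cdot\|_\infty/\sqrt n$, and the same holds for $\hat\sigma^e$ with $n'$. By Assumption 2, the replacement changes the standard errors by $O_{\mathbb P}((mn)^{-1/2})$. With $g=h(\hat\theta)-h(\theta^*)$, we obtain
$$U-U_{\rm MSRP}=(\hat F^e-\hat F)g+z\big(\hat\sigma^e[g]-\hat\sigma[g]\big)+O_{\mathbb P}(1/m).$$

By (1), the nonlinear parts of $\hat F^eg$ and $\hat Fg$ are $O_{\mathbb P}(1/n)$. The difference of their linear parts is centered and has variance
$$\sigma^e[g]^2-\sigma[g]^2=\sum_kF_kg_k^2\Big(\frac1{N_k-(r+1)m}-\frac1{N_k}\Big)=O(m/n^2).$$
This also gives $\sigma^e[g]-\sigma[g]=O(\sqrt m/n)$. Finally, Lemma 4(a) shows that each estimated standard error is within $O_{\mathbb P}(1/n)$ of its population value. □

### 5.3 The Necessary Number of Replications

**Definition 3** (Solver-Based Procedure) A *solver-based procedure with $t$ solves* is given the data, $\hat\theta$, $B$ and $\alpha$. It calls a solver at most $t$ times. Each call specifies a probability distribution $Q$ on paths assembled from the observations, and returns a minimizer of $Qh(\theta)$, with ties resolved in favor of $\hat\theta$. The calls may be adaptive and randomized. The procedure has full access to $h(\theta;\cdot)$ for $\hat\theta$ and for the returned policies, and no other access to $h$.

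This models a policy class that is too large to enumerate. MSRP, batching, bagging and MFRP all have this form.

Let $\mathcal P$ be the family of problems with $F_k$ uniform on $[0,1]$, $\Theta=\{\hat\theta,\theta_1\}$, $h(\hat\theta)\equiv0$ and $|h(\theta_1)|\le1$. They satisfy Assumption 1 with $B=2$. The *trivial problem* is the one with $h(\theta_1)\equiv1$. It also satisfies Assumption 2, and on it $U_{\rm MSRP}=0$.

**Theorem 9** (Lower Bound on the Number of Solves) Fix the horizon and the sample sizes, and let $t<\log_2(1/\alpha)$. Suppose a solver-based procedure with $t$ solves returns a bound $\tilde U$ with coverage at least $1-\alpha$ throughout $\mathcal P$. Then, on the trivial problem,
$$\mathbb P\Big(\tilde U>\frac{2^{-t}-\alpha}{4\sqrt n}\Big)\ge\frac{2^{-t}-\alpha}{2^{-t}+\alpha}.$$
Hence a solver-based procedure with finite-sample coverage cannot agree with MSRP to order $o_{\mathbb P}(n^{-1/2})$ on this problem unless it is allowed at least $\log_2(1/\alpha)$ solves.

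*Proof.* Let $Q_1,\ldots,Q_t$ and $\tilde U_0$ be the calls and the output on the trivial problem, adding dummy calls if necessary. They are functions of the data and the random seed.

Choose $k$ with $N_k=n$, and put $\beta=(2^{-t}-\alpha)/(2\sqrt n)$. Divide $[0,1]$ into $M$ equal cells. Independently of the data and the seed, give the cells i.i.d. signs of mean $\beta$, and let $s$ be the resulting step function. Consider the problem in $\mathcal P$ with $h(\theta_1;x)=-s(x_k)$. By Chebyshev's inequality, its gap exceeds $\beta/2$ with probability at least $1-4/(M\beta^2)$.

On the event $E=\{Q_js\le0\text{ for all }j\}$, induction over the calls shows that the solver always returns $\hat\theta$. The output is then $\tilde U_0$.

Given the data and the seed, each $Q_js$ is a nonnegative combination of the signs of the at most $n$ visited cells. For fair signs, each event $\{Q_js\le0\}$ is decreasing and has probability at least $1/2$. Decreasing events of independent signs are positively correlated (Harris 1960), so $E$ would have probability at least $2^{-t}$. By Pinsker's inequality, changing the means of these signs to $\beta$ changes this probability by at most $\beta\sqrt n$. Hence the conditional probability of $E$ is at least $(2^{-t}+\alpha)/2$.

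Averaging the coverage guarantee over the signs gives
$$\alpha\ge\frac{2^{-t}+\alpha}2\,\mathbb P(\tilde U_0\le\beta/2)-\frac4{M\beta^2}.$$
Let $M\to\infty$ and rearrange. □

By Theorems 6, 8 and 9, the least number of solves with which a solver-based procedure can have both finite-sample coverage and first-order agreement with MSRP lies between $\lceil\log_2(1/\alpha)\rceil$ and $\lfloor\log_2(1/\alpha)\rfloor+2$. We do not determine its exact value.
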